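\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\join}{\mathrel{==}}
\newcommand{\sep}{\mathbin{\Box}}

\title{A Short Completeness Proof for Lazy Narrowing\\
modulo Strongly Regular Constructor Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the completeness theorem of Arenas-S\'anchez and
Rodr\'{\i}guez-Artalejo for LNCEC, a goal solving calculus for lazy
non-deterministic functions over data constructors that obey a strongly
regular set $\C$ of equations. Every solution of an initial goal is an
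instance, modulo $\C$, of a computed answer, and this answer respects types
when the program and the goal are well-typed. The proof splits eleven
transformation rules into three moves, measures progress by one natural
number, and derives admissibility from the order in which variables first
occur. One side condition of the calculus presupposes that the two sides of
each axiom are headed by constructors of the same datatype, as they are in
every well-typed program. For the remaining programs we relax that condition,
as the original proof tacitly does, and we show that the theorem can fail
otherwise.
\end{abstract}

\section{Introduction}

Functional logic languages compute by narrowing, and the basic question about
a narrowing procedure is whether it finds every answer allowed by the
declarative semantics. For lazy and non-deterministic functions, such a
semantics is given by the constructor-based rewriting logic CRWL \cite{GHLR}.
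Arenas-S\'anchez and Rodr\'{\i}guez-Artalejo \cite{AR} extended CRWL to
polymorphic datatypes whose constructors satisfy equations. For instance, from
the axiom and the rule
\[
\mathit{add}(x,\mathit{add}(y,z))\approx \mathit{add}(y,\mathit{add}(x,z)),
\qquad \mathit{pick}(\mathit{add}(x,z))\to x
\]
one obtains multisets and a function that returns any one of their elements.

The final theorem of that paper \cite[Theorem 7.10]{AR} is the completeness of
its lazy narrowing calculus LNCEC for strongly regular axioms. Its proof checks
four admissibility conditions rule by rule. It then establishes a progress
lemma by cases on the shape of the goal, using a multiset ordering on proofs.
A second progress lemma treats variable elimination. This one changes the
solution as it proceeds, and relies on a theorem that compares three proof
calculi. We know of no simpler proof for LNCEC. Later completeness results in
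the CRWL tradition, such as \cite{LRV,LMRS}, concern other calculi, without
equational axioms for constructors.

Our aim is to prove the same theorem with less machinery. We use three
observations.

\begin{itemize}
\item Eleven rules of LNCEC are composed of three moves. One move leaves the
instantiated goal unchanged, and the other two replace the conclusion of an
inference by its premises. If joinability inferences are not counted, the
number of inferences falls at each step. Three cases cover approximation and
joinability, functions and constructors, all at once.
\item The four admissibility conditions follow from a single one: in a
suitable listing of the goal, a variable can be produced only at its first
occurrence. This condition also identifies the goals at which narrowing stops.
\item At such a goal, the substitution carried along is a unifier modulo the
axioms. The second phase is therefore ordinary variable elimination, with a
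fixed unifier and no progress lemma.
\end{itemize}

We need only one proof calculus, and we use neither its transitivity nor any
result proved in \cite{AR}.

Several ingredients are inherited. Guiding a derivation by a shrinking witness
is the method of \cite{GHLR,AR}. The two phases are those of \cite{AR}, whose
Example 6.6 already explains that imitation can follow a solution literally.
Our first observation treats LNCEC as resolution on the inference rules of the
logic. It follows the proof-theoretic completeness arguments for
SLD-resolution \cite{HS,St}, in particular St\"ark's counting of nodes in proof
trees. A Horn clause reading of CRWL was used for verification in \cite{CLL}.
The first-occurrence condition is essentially that of nicely moded queries in
logic programming \cite{AP}.

The statement needs care at one point. The rule \textsf{Imitation+Mutation} of
\cite{AR} requires two constructors to have the same datatype, whereas the
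proof there applies it whenever they are connected by axioms. We allow both
possibilities. This changes nothing if the two roots of each axiom have the
same datatype, and in particular if the axioms are well-typed. For arbitrary
axioms the printed condition makes the theorem false.

Sections \ref{sec:programs}, \ref{sec:gorc} and \ref{sec:lncec} recall
programs, their logic and the narrowing calculus, and prove their elementary
properties. The completeness theorem is in Section \ref{sec:main}, and Section
\ref{sec:concl} concludes. Two appendices contain the counterexample just
mentioned and a proof of soundness. Neither is used for completeness.

\section{Types, Expressions, Equations and Programs}\label{sec:programs}

\emph{Types} are terms over type variables and type constructors. Every
\emph{data constructor} $c,d$ and every \emph{function symbol} $f$ has one
declaration $(\tau_1,\dots,\tau_n)\to\tau$. We write $h$ for a symbol of either
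kind. Constructor declarations are \emph{transparent}: all their type
variables occur in $\tau$. Two constructors have the \emph{same datatype} if
their result types agree up to renaming.

\emph{Expressions} are built from variables, these symbols and a constant
$\bot$, which we do not count as a constructor. A \emph{data term} is an
expression without function symbols, and \emph{total} means without $\bot$.
\emph{Substitutions} map variables to data terms, not necessarily total.
Bars denote tuples.

An \emph{environment} $V$ assigns types to variables. An expression $h(\bar e)$
has type $\tau$ in $V$ if each $e_i$ has type $\tau_i$, for some instance
$(\bar\tau)\to\tau$ of the declaration of $h$. By induction on expressions, a
typing remains valid when a type substitution is applied to both $V$ and
$\tau$, and when variables $x$ are replaced by terms of type $V(x)$. A
statement $a\to b$, $a\join b$ or $a=b$ is \emph{well-typed} in $V$ if $a$ and
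$b$ have a common type.

\begin{definition}[Axioms]
An \emph{axiom} $l\approx r$ is an equation between total data terms, read in
both directions. It is \emph{strongly regular} if $l$ and $r$ contain the same
variables and neither is a variable. Given a set $\C$ of such axioms:
\begin{itemize}
\item a constructor is \emph{algebraic} if it is the root of a side of an
axiom, and \emph{free} otherwise;
\item being \emph{linked} is the least equivalence on constructors that
relates the two roots of each axiom;
\item $\simeq$ is the least congruence on data terms that contains all total
instances of the axioms.
\end{itemize}
\end{definition}

A free constructor is linked only to itself. If $s\simeq t$ and $t$ is total,
then $s$ is total, because it arises from $t$ by exchanging total subterms. The
relation $\approx_{\C}$ of \cite{AR} is by construction a congruence containing
the total instances of the axioms. Hence $s\simeq t$ implies
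$s\approx_{\C}t$, and it suffices to work with $\simeq$.

\begin{definition}[Programs]
A \emph{program} $\Prog$ consists of declarations, a finite set $\C$ of axioms
and a finite set $\R$ of \emph{defining rules} $f(\bar p)\to r\Leftarrow C$.
Here $\bar p$ is a tuple of data terms that is \emph{linear} (no variable occurs
twice), $r$ is an expression, $C$ is a finite list of statements $a\join b$
between expressions, and $\bot$ does not occur.
\end{definition}

\emph{Throughout the paper, $\C$ is strongly regular.} Each direction
$l\approx r$ of an axiom gives a rule $c(\bar p)\to r\Leftarrow C$ as follows.
Replace the second and later occurrences in $l$ of each variable $x$ by distinct
new variables $x'$, and put the statements $x\join x'$ into $C$. These rules
form the set $\C_\to$. A \emph{rewrite rule} is a member of $\R\cup\C_\to$.

A rewrite rule $h(\bar p)\to r\Leftarrow C$ is \emph{well-typed} if, for a
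variant $(\bar\tau)\to\tau$ of the declaration of $h$ and some environment $W$,
\begin{equation}\label{eq:typed}
p_i \text{ has type } \tau_i,\qquad r \text{ has type } \tau,\qquad
C \text{ is well-typed.}
\end{equation}
An axiom is well-typed if the declarations of its roots have variants with a
common result type $\tau$, and both sides have type $\tau$ in one environment.
Its two rules then satisfy \eqref{eq:typed}: use transparency, and give each
$x'$ the type of $x$. A program is well-typed if its axioms and defining rules
are. (In \cite{AR} this notion also forbids extra variables in right-hand
sides, a restriction that we do not need.)

\section{The Rewriting Calculus}\label{sec:gorc}

The calculus GORC proves \emph{approximation statements} $e\to t$, where $t$
is a data term, and \emph{joinability statements} $a\join b$. We use the version
adopted for goal solving in \cite[Section 6.2]{AR}. Its rules for outer
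reduction and outer mutation have the same form, and we write them as one rule
(O).

\begin{definition}[GORC]
The inference rules are
\begin{gather*}
\text{(B)}\ \frac{}{e\to\bot}\qquad
\text{(RR)}\ \frac{}{x\to x}\qquad
\text{(DC)}\ \frac{e_1\to t_1\ \cdots\ e_n\to t_n}{c(\bar e)\to c(\bar t)}\\[1ex]
\text{(O)}\ \frac{e_1\to p_1\mu\ \cdots\ e_n\to p_n\mu\quad C\mu\quad r\mu\to t}
{h(\bar e)\to t}\qquad
\text{(J)}\ \frac{a\to v\quad b\to v}{a\join b}
\end{gather*}
In (O), $h(\bar p)\to r\Leftarrow C$ is a rewrite rule, $\mu$ is a substitution
and $t\neq\bot$. In (J), $v$ is total. The \emph{weight} of a proof is the
number of its inferences other than (J). It is always positive.
\end{definition}

\begin{lemma}[Values of constructor terms]\label{lem:values}
\leavevmode
\begin{enumerate}
\item[(a)] If $d(\bar e)\to t$ is provable and $t\ne\bot$, then the root of $t$
is a constructor linked to $d$.
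\item[(b)] If $s$ is a data term, $t$ is total and $s\to t$ is provable, then
$s\simeq t$. In particular, $s$ is total.
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts go by induction on the proof. Rule (B) cannot come last, and (RR)
and (DC) are immediate. So let the last inference be (O), with the rule
$d(\bar p)\to r\Leftarrow C$ obtained from an axiom $l\approx r$.

For (a), the root of $r$ is a constructor linked to $d$, and the induction
hypothesis applies to $r\mu\to t$.

For (b), write $s=d(\bar s)$. The premise $r\mu\to t$ gives $r\mu\simeq t$, so
$r\mu$ is total. As $l$ and $r$ have the same variables, $l\mu$ is total and
$l\mu\simeq r\mu$. The two subproofs of each condition $x\mu\join x'\mu$ give
$x\mu\simeq x'\mu$, whence $d(\bar p)\mu\simeq l\mu$. Thus every $p_i\mu$ is
total, and the remaining premises give $s_i\simeq p_i\mu$. Altogether,
$s\simeq d(\bar p)\mu\simeq l\mu\simeq r\mu\simeq t$.
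\end{proof}

\section{The Lazy Narrowing Calculus}\label{sec:lncec}

\subsection{Admissible Goals}

A \emph{goal} $S\sep P\sep E$ consists of finite multisets $S$ of equations
$x=s$ with $s$ a data term, $P$ of approximation statements, and $E$ of
joinability statements, all without $\bot$. The statements of $E$ are read
symmetrically. A goal is well-typed if all its members are well-typed in one
environment.

Derivations start at an \emph{initial goal} $G_0$, in which $S$ and $P$ are
empty. All variables outside $G_0$ are existentially quantified, so we omit the
quantifier prefix. A variable is \emph{fresh} if it has not yet appeared in the
derivation.

An occurrence of a variable in a right-hand side of $P$ is called
\emph{produced}, and so is the variable. A variable $x_0$ is \emph{demanded} if
$P$ contains a chain of statements $x_0\to x_1,\dots,x_{k-1}\to x_k$ between
variables, with $k\ge0$, such that $x_k$ is a side of a statement of $E$.

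\begin{definition}[Admissible goals]
A goal is \emph{admissible} if $S$ is in \emph{solved form} (each of its
left-hand sides occurs just once in the goal) and:
\begin{description}
\item[\normalfont(LIN)] no variable has two produced occurrences;
\item[\normalfont(EX)] produced variables are existential;
\item[\normalfont(SOL)] produced variables do not occur in $S$;
\item[\normalfont(NCYC)] the relation ``$x$ occurs in $e$ and $y$ in $t$, for
some $e\to t$ in $P$'' has no cycle.
\end{description}
An admissible goal is \emph{quasi-solved} if all sides in $P$ and $E$ are
variables. It is \emph{solved} if $P$ and $E$ are empty. Its \emph{answer}
$\sigma_S$ then sends $x$ to $s$ for each $x=s$ in $S$ and fixes the other
variables.
\end{definition}

\subsection{Transformation Rules}

Let $\diamond$ stand for $\to$ or $\join$. The three \emph{moves} are as
follows.
\begin{description}
\item[$\mathsf I(x,c)$, imitation.] Replace $x$ everywhere by $c(\bar x)$,
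with distinct fresh variables $\bar x$. If $x$ was not produced, add
$x=c(\bar x)$ to $S$.
\item[$\mathsf D$, decomposition.] Replace $c(\bar a)\diamond c(\bar b)$ by
$a_1\diamond b_1,\dots,a_n\diamond b_n$.
\item[$\mathsf U$, unfolding.] Replace $h(\bar e)\diamond b$ by
$e_1\to p_1,\dots,e_n\to p_n,\ r\diamond b,\ C$, where
$h(\bar p)\to r\Leftarrow C$ is a rewrite rule renamed with fresh variables.
\end{description}

Call a statement of $P$ or $E$ \emph{ready} if some side is not a variable, and
the statement is not of the form $e\to y$ with $y$ an undemanded variable.
Eleven rules of \cite[Section 6.2]{AR} act on a ready statement:

\begin{center}
\begin{tabular}{lll}
Ready statement & Moves & Name in \cite{AR}\\ \hline
$c(\bar a)\diamond c(\bar b)$ & $\mathsf D$ & \textsf{Decomposition}$_\diamond$\\
$h(\bar e)\diamond b$ & $\mathsf U$ & \textsf{Mutation}$_\diamond$, \textsf{Narrowing}$_\diamond$\\
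$x\diamond c(\bar e)$ & $\mathsf I(x,c)$, then $\mathsf D$ & \textsf{Imitation+Decomposition}$_\diamond$\\
$c(\bar e)\to x$ & $\mathsf I(x,c)$, then $\mathsf D$ & \textsf{Imitation}$_\to$\\
$x\diamond c(\bar e)$ & $\mathsf I(x,d)$, then $\mathsf U$ & \textsf{Imitation+Mutation}$_\diamond$
\end{tabular}
\end{center}

In the last line, $c$ and $d$ must be algebraic, and must have the same
datatype \emph{or be linked}. The last three words are the addition announced
in the Introduction. They are redundant when the two roots of each axiom have
the same datatype; see Appendix \ref{app:example} for the other case.

The twelfth rule, \textsf{Elimination}, deletes $e\to y$ if the variable $y$
occurs in no other statement of $P$ or $E$. Two \emph{failure rules}, which take
priority, abort the derivation:
\begin{description}
\item[\normalfont\textsf{Conflict}] applies to $c(\bar a)\diamond d(\bar b)$
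when $c\ne d$ and at least one of $c,d$ is free.
\item[\normalfont\textsf{Cycle}] applies when $E$ contains
$x_0\join e_1,\dots,x_{n-1}\join e_n$, where $n\geq1$, $x_n=x_0$, and each $e_i$
is a non-variable with an occurrence of $x_i$ that has only free constructors
above it.
\end{description}
Steps by the rules so far are written $\hookrightarrow_{\Prog}$. In a second
phase, written $\hookrightarrow_{\mathit{DVar}}$, statements between variables
are removed:
\begin{description}
\item[\normalfont(V1)] delete $x\to y$ and replace $y$ by $x$ in $P$ and $E$;
\item[\normalfont(V2)] delete $x\join x$, if $x$ is not produced;
\item[\normalfont(V3)] delete $x\join y$, replace $x$ by $y$ everywhere and add
$x=y$ to $S$, if $x$ and $y$ are distinct and not produced.
\end{description}

A \emph{derived goal} is any goal reached from $G_0$, including those between
the two moves of a rule.

\begin{lemma}[First occurrences]\label{lem:first}
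In every derived goal, $S$ is in solved form, and $P$ can be listed as
$e_1\to t_1,\dots,e_k\to t_k$ so that each produced occurrence is the first
occurrence of its variable in the word
\[
G_0,\ S,\ e_1,\ t_1,\ \dots,\ e_k,\ t_k,\ E .
\]
Consequently, every derived goal is admissible.
\end{lemma}

\begin{proof}
The property holds initially, and deleting a statement preserves it.

For $\mathsf D$ and $\mathsf U$, list the new approximation statements in the
order displayed above. Put them in the place of the old statement, or at the end
of $P$ if it belonged to $E$. No old occurrence moves ahead of an old produced
occurrence. The new produced occurrences are those in $\bar p$. They belong to
distinct fresh variables, and they precede $r$ and $C$.

For $\mathsf I(x,c)$ with $x$ produced, the produced occurrence of $x$ was its
first, so the same holds for each $x_i$. For $\mathsf I(x,c)$ with $x$ not
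produced, and for (V3), no produced variable is involved. Also $S$ stays in
solved form: the old variables involved occurred in $P$ or $E$, so they were not
left-hand sides of $S$, and $x$ now occurs only once.

For (V1), the new occurrences of $x$ are not produced, and they follow the
deleted occurrence of $x$. So a produced occurrence of $x$ remains the first.

Finally, the property gives (LIN), (EX) and (SOL) directly. It gives (NCYC)
because the variables of $e_i$ first occur before those of $t_i$.
\end{proof}

\begin{lemma}[Type preservation]\label{lem:types}
If $\Prog$ and $G_0$ are well-typed and a solved goal with answer $\sigma_S$ is
derived, then $G_0\sigma_S$ is well-typed.
\end{lemma}

\begin{proof}
Start with an environment $V$ for the variables of $G_0$. We extend it to fresh
variables so that the current goal stays well-typed.

A move $\mathsf I(x,d)$ is made on a statement whose other side has a root of
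the same datatype as $d$, since the axioms are well-typed. Hence $V(x)$ is an
instance of the result type of $d$. Give $\bar x$ the corresponding argument
types. Then $x$ is replaced by a term of its own type, as are the variables
replaced in (V1) and (V3).

In $\mathsf D$, the common type of the two sides determines the types of their
arguments, by transparency.

In $\mathsf U$, take $\bar\tau$, $\tau$ and $W$ from \eqref{eq:typed}. For some
type substitution $\pi$, each $e_i$ has type $\tau_i\pi$ and $b$ has type
$\tau\pi$. Extend $V$ by $W\pi$ on the variables of the rule.

In the final environment $G_0$ is well-typed, and $\sigma_S$ replaces variables
by terms of their own types.
\end{proof}

\subsection{Solutions}

\begin{definition}[Witnesses and solutions]
A substitution $\theta$ \emph{satisfies} a goal if $x\theta=s\theta$ for every
$x=s$ in $S$, and $\varphi\theta$ is provable for every $\varphi$ in $P$ and
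$E$. A \emph{witness} consists of such a $\theta$ and one proof of each
$\varphi\theta$. Its weight is the sum of the weights of these proofs. A
\emph{solution} of an initial goal is a substitution with total values that
satisfies it.
\end{definition}

Unlike \cite{AR}, we impose no totality condition on intermediate goals. The
totality that we need holds automatically.

\begin{lemma}[Satisfiable goals]\label{lem:sat}
If $\theta$ satisfies $G$, then (a) $x\theta$ is total for every demanded
variable $x$, and (b) no failure rule applies to $G$.
\end{lemma}

\begin{proof}
(a) Apply Lemma \ref{lem:values}(b) backwards along the chain that demands $x$,
starting from the total term in the inference (J).

(b) By Lemma \ref{lem:values}(a), the roots in a provable statement
$c(\bar a)\diamond d(\bar b)$ are linked. This excludes \textsf{Conflict}.

For \textsf{Cycle}, put $\|c(\bar t)\|=1+\sum_i\|t_i\|$ if $c$ is free, and
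$\|t\|=0$ for all other data terms. Axioms have algebraic roots, so $\|\cdot\|$
is invariant under $\simeq$. For a member $x_{i-1}\join e_i$ of a cycle, there
are proofs of $x_{i-1}\theta\to v$ and $e_i\theta\to v$ with $v$ total. On the
path down to $x_i$, the second proof can use only (DC). So it contains a proof of
$x_i\theta\to v'$, where $v'$ is a proper subterm of $v$ with only free
constructors above it. Lemma \ref{lem:values}(b) gives
$\|x_{i-1}\theta\|=\|v\|>\|v'\|=\|x_i\theta\|$, which cannot hold all around a
cycle.
\end{proof}

\section{Soundness and Completeness}\label{sec:main}

We first record soundness. It is proved in Appendix \ref{app:sound} and plays
no part in the rest of this section.

\begin{theorem}[Soundness of LNCEC]\label{thm:sound}
Let $\C$ be strongly regular. If a solved goal with answer $\sigma_S$ is derived
from an initial goal $G_0$, then $\sigma_S$ is a solution of $G_0$, and every
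goal along the way is satisfiable.
\end{theorem}

For completeness, we show that a witness tells us how to transform any ready
statement, and then we describe the goals at which this process stops.

\begin{lemma}[Progress]\label{lem:progress}
Let a derived goal have a witness with substitution $\theta$, and let
$a\diamond b$ be any ready statement. Some rule of the table, applied to
$a\diamond b$, gives a goal with a witness of smaller weight, whose substitution
differs from $\theta$ only on fresh variables.
\end{lemma}

\begin{proof}
If $\diamond$ is $\join$, the witness contains proofs of $a\theta\to v$ and
$b\theta\to v$ with $v$ total. Call them the proofs of the sides $a$ and $b$. If
$\diamond$ is $\to$, put $v=b\theta$. Then only the side $a$ has a proof, namely
that of $a\theta\to v$. In both cases $v\ne\bot$, by readiness and Lemma
\ref{lem:sat}(a).

The moves act on the witness as follows.
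\begin{itemize}
\item If $x\theta=c(\bar s)$, we can perform $\mathsf I(x,c)$ and set
$x_i\theta=s_i$. Then $x\theta=c(\bar x)\theta$, so every instantiated statement
is unchanged and keeps its proof.
\item If $a$ is not a variable and its proof ends in (O), we can perform
$\mathsf U$ with the rewrite rule used there, letting $\theta$ act as $\mu$ on
its renamed variables. The premises of (O) prove the new statements. When
$\diamond$ is $\join$, we combine $r\theta\to v$ with $b\theta\to v$ by (J). The
weight falls by one.
\item If neither side is a variable and every proof of a side ends in (DC), we
can perform $\mathsf D$. The premises prove the new statements. When $\diamond$
is $\join$, we combine them in pairs by (J), as the arguments of $v$ are total.
The weight falls by one or two.
\end{itemize}
It remains to choose a line of the table, exchanging the sides of $\join$ if
necessary.

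\emph{Case 1: the proof of some non-variable side ends in} (O). Perform
$\mathsf U$.

Outside Case 1, each non-variable side either has a proof ending in (DC) or is
the right-hand side of $\to$. There is at least one such side. Hence $v$ has a
constructor $c$ as its root, and every non-variable side has root $c$.

\emph{Case 2: the proof of a variable side $x$ ends in} (O). Then
$x\theta=d(\bar s)$ with $d$ algebraic. By Lemma \ref{lem:values}(a), $c$ is
linked to $d$, and so is algebraic too. Perform $\mathsf I(x,d)$ and then
$\mathsf U$.

\emph{Case 3: no proof of a side ends in} (O). Since $v$ has root $c$, each of
these proofs ends in (DC), and both $a\theta$ and $b\theta$ have root $c$.
Perform $\mathsf I(x,c)$ if one side is a variable $x$, and then $\mathsf D$.
\end{proof}

\begin{lemma}[Irreducible goals]\label{lem:stuck}
If a derived goal has no ready statement and \textsf{Elimination} does not
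apply, then both sides of every statement of $P$ and $E$ are demanded
variables.
\end{lemma}

\begin{proof}
For $E$ this follows from the definitions. Suppose that it fails for $P$, and
take the last offending statement in the list of Lemma \ref{lem:first}. It is
not ready, so it has the form $e\to y$ with $y$ a variable. If $y$ were demanded,
then $e$ would be a variable, hence demanded too, and the statement would not
offend. So $y$ is not demanded. It therefore occurs neither in $E$ nor later in
$P$, and by Lemma \ref{lem:first} it does not occur earlier. Thus
\textsf{Elimination} applies, a contradiction.
\end{proof}

\begin{theorem}[Completeness of LNCEC]\label{thm:main}
Let $\Prog$ be a program with $\C$ strongly regular, and let
\textsf{Imitation+Mutation} be allowed for linked algebraic constructors (as it
already is in \cite{AR} when the two roots of each axiom have the same
datatype). For every solution $\sigma$ of an initial goal $G_0$ there is a
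derivation
\[
G_0\ \hookrightarrow_{\Prog}^{*}\ G'\ \hookrightarrow_{\mathit{DVar}}^{*}\ G''
\]
with $G'$ quasi-solved and $G''$ solved, whose answer $\sigma_S$ is more general
than $\sigma$ modulo $\C$ on the variables of $G_0$. That is, for some
substitution $\theta$,
\[
x\sigma\simeq x\sigma_S\theta\qquad\text{for every variable $x$ of $G_0$.}
\]
If $\Prog$ and $G_0$ are well-typed, then so is $G_0\sigma_S$.
\end{theorem}

\begin{proof}
Start with a witness for $\sigma$, and apply Lemma \ref{lem:progress} or
\textsf{Elimination} for as long as possible. \textsf{Elimination} discards a
proof, so every step lowers the weight. No failure rule intervenes, by Lemma
\ref{lem:sat}(b). We therefore stop at a goal $G'$, satisfied by a substitution
$\theta$ that agrees with $\sigma$ on the variables of $G_0$.

By Lemmas \ref{lem:first} and \ref{lem:stuck}, $G'$ is quasi-solved and all
variables of its parts $P$ and $E$ are demanded. Lemmas \ref{lem:sat}(a) and
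\ref{lem:values}(b) now give
\begin{equation}\label{eq:unif}
a\theta\simeq b\theta\qquad
\text{for every member $a=b$, $a\to b$ or $a\join b$ of the goal.}
\end{equation}
Apply (V1) until $P$ is empty. No variable is produced any longer, so (V2) and
(V3) then empty $E$. Each of these steps deletes a statement between variables
$x,y$ with $x\theta\simeq y\theta$. Beyond that, it at most replaces one of them
by the other and records their equality. Since $\simeq$ is a congruence,
\eqref{eq:unif} persists with the same $\theta$.

The resulting goal $G''$ is solved, by Lemma \ref{lem:first}. For it,
\eqref{eq:unif} gives $x\theta\simeq x\sigma_S\theta$ for every variable $x$, and
$x\theta=x\sigma$ when $x$ occurs in $G_0$. The assertion about types is Lemma
\ref{lem:types}.
\end{proof}

\section{Conclusions}\label{sec:concl}

For strongly regular axioms, and with the side condition read as in Theorem
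\ref{thm:main}, the completeness of LNCEC comes down to reading GORC inferences
backwards and then eliminating variables. The argument also shows that the
ready statement may be selected arbitrarily, and that the first phase needs no
more steps than the weight of any witness for the given solution.

The choice of the rule still depends on the witness, so the proof does not
reduce the search that an implementation must perform. Nor does it cover the
variant with binding rules in \cite[Appendix A]{AR}, since those rules can
change the instantiated goal.

\appendix

\section{The Side Condition of Imitation+Mutation}\label{app:example}

The first assertion of \cite[Theorem 7.10]{AR} has no typing hypothesis. The
following ill-typed program shows that it fails if \textsf{Imitation+Mutation}
is confined to constructors of the same datatype.

\begin{example}
Let $d,c_1,c_2$ be constructors of three different datatypes, let
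$\mathit{True}$ be a free constant, and let $\omega$ be a nullary function symbol
without rules. Take the strongly regular axioms $d(x)\approx c_1(x,x)$ and
$d(x)\approx c_2(x,x)$, and the rules
\[
f(x)\to g(x,x),\qquad g(c_1(y_1,z_1),c_2(y_2,z_2))\to\mathit{True}.
\]
The statements $d(\omega)\to d(\bot)$ and $d(\bot)\to c_i(\bot,\bot)$ are
provable. Hence the initial goal $f(d(\omega))\join\mathit{True}$ has a solution.
The first two steps from this goal are forced, and lead to
\[
\emptyset\ \sep\ d(\omega)\to x,\ x\to c_1(y_1,z_1),\ x\to c_2(y_2,z_2)\ \sep\
\mathit{True}\join\mathit{True}.
\]
Here $x$ is not demanded, and the narrower side condition forbids
$\mathsf I(x,d)$. Apart from the removal of $\mathit{True}\join\mathit{True}$,
every available step begins with $\mathsf I(x,c_1)$ or $\mathsf I(x,c_2)$. By
symmetry we consider the former, after which the goal contains
\[
d(\omega)\to c_1(u,u'),\qquad c_1(u,u')\to c_2(y_2,z_2).
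\]

Suppose that $\theta$ satisfies this goal. The proof of the second statement
must end in (O) with the rule $c_1(x,x')\to d(x)\Leftarrow x\join x'$. So
$u\theta$ is total, by Lemma \ref{lem:values}(b).

Now let $e$ have root $d$, $c_1$ or $c_2$, with all arguments in
$\{\omega,\bot\}$. If $e\to t$ is provable, then $t$ is $\bot$ or a constructor
applied to copies of $\bot$. This follows by induction on the proof: the
arguments of $e$ have only the value $\bot$, so (O) leads to another expression
of the same kind. The first statement therefore forces $u\theta=\bot$, a
contradiction. By Theorem \ref{thm:sound}, no solved goal can be reached.
\hfill$\blacksquare$
\end{example}

\section{Proof of Soundness}\label{app:sound}

\begin{proof}[Proof of Theorem \ref{thm:sound}]
Treat each move as a step. Call a variable \emph{local} if it is produced
somewhere in the derivation. A variable keeps its status, produced or not, for
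as long as it stays in the goal, and it never returns after leaving. So a
variable that occurs in some goal without being produced there is not local.
This applies to all variables of $G_0$.

We go backwards through the derivation. We maintain a substitution $\theta$ that
satisfies the current goal and agrees with $\sigma_S$ on the non-local
variables, on which it is therefore total. At the solved goal, take
$\theta=\sigma_S$.

A move $\mathsf D$ is undone by (DC). A move $\mathsf U$ is undone by (O), or by
(B) if the value is $\bot$. For a joinability statement, these inferences are
applied to the premises of (J), and (J) is then applied again.
\textsf{Elimination} of $e\to y$ is undone by setting $y\theta=\bot$.

Each of $\mathsf I$, (V1) and (V3) replaces a variable $z$ by a term $s$. If $z$
is not produced, then $z=s$ was recorded, so $z\theta=s\theta$. Otherwise $z$ is
local and absent from the new goal, by Lemma \ref{lem:first}, and we set
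$z\theta=s\theta$. In both cases, undoing the replacement changes no
instantiated statement.

Finally, the statement deleted by (V1) has an instance $t\to t$ under $\theta$,
and those deleted by (V2) and (V3) have instances $t\join t$ with $t$ total.
These are provable, since (B), (RR) and (DC) prove $t\to t$ for every data term
$t$. On reaching $G_0$, we find that $\sigma_S$ satisfies it.
\end{proof}

\end{document}
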